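# On the Risk Bounds for the Goldenshluger–Nemirovski Estimate: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the pointwise and global error bounds of Goldenshluger and Nemirovski for the least squares polynomial estimate with adaptively chosen window. The proof has two ingredients: 1) the Cauchy–Schwarz inequality for the least squares weights, which controls both the bias and the noise; 2) a tapered balance equation, which reduces the global bound to one change in the order of integration. No inequality for derivatives of polynomials, partition, covering argument or maximal function is needed. The whole original range of parameters is covered, including $p=1$ and the critical loss $q=p(2l+1)$, with constants depending only on the order of the estimate.

## 1 Introduction

Let a signal $f:[0,1]\to\mathbf R$ be observed on the grid $\Gamma_n=\{i/n:\ 0\le i\le n\}$ according to

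$$y(x)=f(x)+\xi(x),\qquad x\in\Gamma_n,$$

where the $\xi(x)$ are independent standard Gaussian variables on a probability space $(\Omega,\mathcal A,P)$. An estimate $\hat f$ may be judged by its error at a point, or by the norm $\|\hat f-f\|_{q,D}$ of its error in $L_q$ on a segment $D$. It is *spatially adaptive* if it does nearly as well as an estimate that is told where, and to what degree, $f$ is smooth.

Goldenshluger and Nemirovski [3] obtained such an estimate by combining local polynomial fitting with a version of Lepskii's selection rule [7]. Their main result [3, Theorem 1] bounds the error at a point in terms of an "ideal" window. Its global counterpart [3, Theorem 2] gives the $L_q$ rates over Sobolev classes.

Each of the two original proofs has one laborious part. In the first, the noise is controlled by expanding the weights in powers of the evaluation point and applying Markov's polynomial inequality repeatedly. In the second, a negative power of the ideal width is integrated with the help of a recursively built partition.

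Later work includes the multivariate treatment in Nemirovski's lectures [9, Chapter 3]. The most economical form of the global argument known to us is that of Juditsky and Nemirovski [5, Section 5.2], written for a related estimate and, in dimension one, for $p>1$. It selects disjoint ideal windows greedily, assigns each point to one of them, integrates around each, and sums. One can also sum over the level sets of the ideal width, as is done for Besov classes in [8, 6], but the resulting geometric series degenerates at $q=p(2l+1)$. A third possibility is a maximal function bound in the manner of Hedberg [4]. This relies on the Hardy–Littlewood $L_p$ inequality, which fails at $p=1$ and has unbounded constant as $p\to1$.

Our goal is to prove both theorems without either laborious part. We keep the comparison of confidence segments from [7, 3]. For the noise we use Scheffé's Cauchy–Schwarz argument for simultaneous confidence intervals [10]. Maxima of orthonormal coordinates over windows appear in [5], and projections onto discrete polynomials in [1]. The step that appears to be new is the proof of Lemma 2, which replaces the covering. Slowly varying radii defined by a balance of mass are themselves familiar in analysis; see Shen [11] and Chazal, Cohen-Steiner and Mérigot [2].

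Section 2 describes the idea. Section 3 defines the estimate and proves the main result, and Section 4 treats the global risks. Section 5 comments on the constants and on the original proof.

## 2 The idea

The error of a window estimate is the scalar product of its weight vector with $\xi+f-T$, where $T$ is a Taylor polynomial of $f$. Whatever the evaluation point, the weight vector lies in the same $(m+1)$-dimensional space, $m$ being the order of the estimate. So only $m+1$ Gaussian coordinates per window matter, and the individual weights need never be examined.

The pointwise bound is proportional to $\delta(x)^{-1/2}$, where the ideal half-width solves a balance equation

$$\delta(x)^s\,\mu\big([x-\delta(x),x+\delta(x)]\big)=1 .$$

Here $d\mu$ is proportional to $|f^{(l)}|^p\,dt$, and $2(s+1)=p(2l+1)$. The global problem is to bound $\int\delta^{-s-1}$ by the mass of $\mu$. It is tempting to multiply the equation by $\delta(x)^{-s-1}$ and integrate in $x$ first. This produces $\int_{|x-t|\le\delta(x)}dx/\delta(x)$, which may diverge logarithmically, since $\delta(x)$ can be close to $|x-t|$.

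The cure is to taper the window. We define a radius $\rho(x)$ by

$$\int\big(\rho(x)-|x-t|\big)_+^s\,d\mu(t)=1 .$$

The function $\rho$ is 1-Lipschitz, so $\rho(x)-|x-t|\le\rho(t)$. The taper therefore supplies the missing decay in $|x-t|$, and the computation goes through.

## 3 The estimate

### 3.1 Construction

Fix an integer $m\ge0$. A *window* is a segment $\Delta\subseteq[0,1]$ for which $M_\Delta=\Gamma_n\cap\Delta$ has $N_\Delta\ge m+1$ points. Counting grid points gives

$$N_\Delta-1\le n|\Delta|<N_\Delta+1. \tag{1}$$

Write $\langle\cdot,\cdot\rangle$ for the scalar product of $\mathbf R^{M_\Delta}$. For $u\in\Delta$, let $\alpha_{\Delta,u}\in\mathbf R^{M_\Delta}$ be the vector of least Euclidean norm such that

$$\langle\alpha_{\Delta,u},Q\rangle=Q(u)\quad\text{for all polynomials $Q$ of degree}\le m, \tag{2}$$

and let $r_{\Delta,u}$ be its norm. The value at $u$ of the least squares polynomial is $\mathcal S_{\Delta,u}=\langle\alpha_{\Delta,u},y\rangle$. Minimality has two immediate consequences.

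- The vector $\alpha_{\Delta,u}$ belongs to the $(m+1)$-dimensional space $V_\Delta$ of polynomials of degree $\le m$ restricted to $M_\Delta$, because orthogonal projection onto $V_\Delta$ preserves (2).
- Enlarging $\Delta$ does not increase $r_{\Delta,u}$, because extension by zero preserves (2).

The statements in [3] involve an unspecified constant $\theta_m$ that bounds the weights. We fix it by the following standard fact, proved here for completeness. Section 5 discusses this normalization.

**Lemma 1** *There is $\theta_m\ge1$, depending only on $m$, such that for every window $\Delta$ and every $u\in\Delta$*

$$r_{\Delta,u}\le\theta_m\,(N_\Delta+1)^{-1/2}. \tag{3}$$

**Proof** Let $k=\lfloor N_\Delta/(m+1)\rfloor$, so that $n|\Delta|<N_\Delta+1\le(2m+2)k$. Split the first $k(m+1)$ points of $M_\Delta$ into $k$ progressions with $m+1$ terms and step $k/n$. Lagrange interpolation on each progression gives weights that satisfy (2) and have modulus at most $(n|\Delta|/k)^m\le(2m+2)^m$. Averaging these $k$ disjointly supported vectors shows that $r_{\Delta,u}^2\le(m+1)(2m+2)^{2m}/k$. Hence $\theta_m=(2m+2)^{m+1}$ will do. □

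**Definition 1** *Let $x_0\in(0,1)$ and $\kappa\ge1$. The windows centered at $x_0$ are called admissible. An admissible window $\Delta$ is $\kappa$-good if the segments*

$$[\mathcal S_{\Delta',x_0}-2\kappa r_{\Delta',x_0},\ \mathcal S_{\Delta',x_0}+2\kappa r_{\Delta',x_0}], \tag{4}$$

*taken over all admissible $\Delta'\subseteq\Delta$, have a common point. The adaptive estimate is $\hat f(x_0)=\mathcal S_{\Delta,x_0}$, where $\Delta$ is the largest $\kappa$-good window.*

Admissible windows with the same grid points are identified here. They then form a finite chain, whose smallest element is always $\kappa$-good.

The smoothness assumption is that of [3].

**A.** The signal is $l$ times continuously differentiable on $\Delta_0=[x_0-\delta_0,x_0+\delta_0]\subseteq[0,1]$, and $\|f^{(l)}\|_{p,\Delta_0}\le L$. Here $L>0$, $1\le l\le m+1$, $1\le p\le\infty$ and $pl>1$.

For $p=\infty$, exponents containing $p$ are understood as limits. The symbol $O(1)$ denotes constants depending only on $m$.

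### 3.2 Main result

For $\delta\le\delta_0$ put

$$B(\delta)=\frac{\delta^{l-1/p}}{(l-1)!}\,\|f^{(l)}\|_{p,[x_0-\delta,x_0+\delta]} .$$

The half-width of the *ideal window* is

$$\delta^*=\delta^*_\kappa(x_0)=\max\big\{\delta\le\delta_0:\ 2(1+\theta_m)\sqrt{2n\delta}\,B(\delta)\le\kappa\big\}. \tag{5}$$

The favorable event, which does not depend on $f$, is

$$\Xi=\{Z\le\kappa\},\qquad Z=\sup_{\Delta}\ \sup_{u\in\Delta}\ \frac{|\langle\alpha_{\Delta,u},\xi\rangle|}{r_{\Delta,u}},$$

where $\Delta$ runs over all windows.

**Theorem 1** *Suppose that* **A** *holds, that $\kappa\ge1$, and that*

$$m+1\le\min\left[\left(\frac{(l-1)!}{L(1+\theta_m)}\right)^{\frac{2p}{2pl+p-2}}(2n)^{\frac{2(pl-1)}{2pl+p-2}};\ 2n\delta_0\right]. \tag{6}$$

*Then*

$$|\hat f(x_0)-f(x_0)|\le\begin{cases}\dfrac{6\theta_m\kappa}{\sqrt{2n\delta^*_\kappa(x_0)}} & \text{on }\Xi,\\[3mm] 4\theta_m\kappa+(1+\theta_m)\dfrac{\delta_0^{l-1/p}L}{(l-1)!}+\gamma_m\Theta & \text{on }\Omega\setminus\Xi.\end{cases} \tag{7}$$

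*The random variable $\Theta$ is a function of $n$, $m$ and $\xi$ alone, and*

$$P\{\Theta>t\}\le n(n+1)(m+1)\sqrt{\frac2\pi}\int_t^\infty e^{-v^2/2}\,dv,\qquad \Omega\setminus\Xi\subseteq\{\Theta>\pi_m\kappa\}. \tag{8}$$

*One may take $\gamma_m=\theta_m\sqrt{m+2}$ and $\pi_m=1/\sqrt{m+2}$.*

**Proof** 1⁰. *The noise.* For $n\ge2$ there are at most $(n+1)(n+2)/2\le n(n+1)$ distinct sets $M_\Delta$. For each of them choose an orthonormal basis of $V_\Delta$, and let $\Theta$ be the maximum of $|\langle e,\xi\rangle|$ over all the chosen vectors $e$. Since $\alpha_{\Delta,u}/r_{\Delta,u}$ is a unit vector of $V_\Delta$, the Cauchy–Schwarz inequality gives $Z\le\sqrt{m+1}\,\Theta$. For $n=1$ take $\Theta=\max(|\xi(0)|,|\xi(1)|)$, so that $Z\le\sqrt2\,\Theta$. In both cases $Z\le\sqrt{m+2}\,\Theta$. This and the union bound prove (8).

2⁰. *The error.* Write $\alpha_\delta,\mathcal S_\delta,r_\delta,N_\delta$ for the quantities attached to $x_0$ and an admissible window of half-width $\delta\le\delta_0$. Let $T$ be the Taylor polynomial of $f$ at $x_0$ of degree $l-1$. The integral form of the remainder and Hölder's inequality give $|f-T|\le B(\delta)$ on the window. By (2) and the Cauchy–Schwarz inequality,

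$$|\mathcal S_\delta-f(x_0)|=|\langle\alpha_\delta,\ \xi+f-T\rangle|\le r_\delta E_\delta,\qquad E_\delta=Z+\sqrt{N_\delta}\,B(\delta). \tag{9}$$

If this window is $\kappa$-good, its segment (4) meets the segment of the largest $\kappa$-good window, and the latter is no longer than the former. Hence $|\hat f(x_0)-\mathcal S_\delta|\le4\kappa r_\delta$, and

$$|\hat f(x_0)-f(x_0)|\le r_\delta\,(4\kappa+E_\delta). \tag{10}$$

3⁰. *Two choices of the window.* Let $h=(m+1)/(2n)$. Condition (6) says exactly that

$$h\le\delta_0,\qquad(1+\theta_m)\sqrt{2nh}\ \frac{h^{l-1/p}L}{(l-1)!}\le1 .$$

By this and (5), the number $\delta=\max(h,\delta^*)\le\delta_0$ satisfies $(1+\theta_m)\sqrt{2n\delta}\,B(\delta)\le\kappa$. By (1), it is the half-width of an admissible window, and $N_\delta\le2n\delta+1\le4n\delta$. As $1+\theta_m\ge\sqrt2$, we get $\sqrt{N_\delta}\,B(\delta)\le\kappa$.

On $\Xi$, therefore, $E_{\delta'}\le E_\delta\le2\kappa$ for all admissible $\delta'\le\delta$. By (9), all the corresponding segments (4) contain $f(x_0)$, so the window is $\kappa$-good. Now (10), (3) and (1) give

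$$|\hat f(x_0)-f(x_0)|\le6\kappa r_\delta\le\frac{6\theta_m\kappa}{\sqrt{2n\delta}}\le\frac{6\theta_m\kappa}{\sqrt{2n\delta^*}} .$$

On all of $\Omega$, the smallest admissible window is $\kappa$-good and has half-width at most $h\le\delta_0$. For this window, (10) and (3) bound the error by $\theta_m(4\kappa+B(\delta_0)+Z)$. Together with 1⁰ this gives the second line of (7). ∎

To pass to risks, put

$$a=l+\frac12-\frac1p,\qquad\varepsilon=\frac{\kappa}{\sqrt n},\qquad\eta=\frac{\varepsilon}{3(1+\theta_m)} .$$

Since $2\sqrt2<3$, definition (5) shows that for $\delta\le\delta_0$

$$\delta^a\,\|f^{(l)}\|_{p,[x_0-\delta,x_0+\delta]}\le\eta\quad\Longrightarrow\quad\delta\le\delta^*_\kappa(x_0). \tag{11}$$

**Corollary 1** *Let $n\ge2$ and $\kappa=3(m+3)\sqrt{\ln n}$. Under the assumptions of Theorem 1,*

$$\big(\mathcal E|\hat f(x_0)-f(x_0)|^2\big)^{1/2}\le O(1)\left[\Big(\frac{\ln n}{n}\Big)^{\frac{pl-1}{2pl+p-2}}L^{\frac p{2pl+p-2}}+\sqrt{\frac{\ln n}{n\delta_0}}\right].$$

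**Proof** By (11), $\delta^*\ge\min(\delta_0,(\eta/L)^{1/a})$. On $\Xi$ the error is thus at most $O(1)\,\varepsilon\,[(L/\varepsilon)^{1/(2a)}+\delta_0^{-1/2}]$, which has the required form.

Off $\Xi$ we have $1\le\kappa<\Theta/\pi_m$, and (6) implies $L\le O(1)n^{m+1}$. So the second line of (7) is at most $O(1)n^{m+1}\Theta$. If $\zeta$ is standard Gaussian and $\chi$ denotes an indicator, the definition of $\Theta$ gives

$$\mathcal E\big[\Theta^2\chi_{\{\Theta>t\}}\big]\le n(n+1)(m+1)\,\mathcal E\big[\zeta^2\chi_{\{|\zeta|>t\}}\big]\le O(1)\,n^2e^{-t^2/4}.$$

For $t=\pi_m\kappa$ we have $t^2/4\ge(2m+6)\ln n$. Consequently

$$\Big(\mathcal E\big[(n^{m+1}\Theta)^2\chi_{\Omega\setminus\Xi}\big]\Big)^{1/2}\le O(1)/n, \tag{12}$$

and this is absorbed by the last term of the bound. ∎

## 4 Global risks

As in [3], the error is measured on the middle half $D=[x_0-\delta_0/2,\ x_0+\delta_0/2]$ of $\Delta_0$.

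**Theorem 2** *Suppose that* **A** *holds, that $\kappa\ge1$ and $1\le q\le\infty$, and that (6) holds with $n\delta_0/2$ in place of $2n\delta_0$.*

(i) *On $\Xi$,*

$$\|\hat f-f\|_{q,D}\le O(1)\left[\delta_0^{\frac1q-\frac12}\frac{\kappa}{\sqrt n}+\delta_0^{\psi}L^{\varphi}\Big(\frac{\kappa^2}{n}\Big)^{\sigma}\right],$$

*where*

- *for $q\ge p(2l+1)$:* $\ \psi=0,\ \ \varphi=\dfrac{1-2/q}{2l+1-2/p},\ \ \sigma=\dfrac{l-1/p+1/q}{2l+1-2/p}$;
- *for $q\le p(2l+1)$:* $\ \psi=\dfrac1q-\dfrac1{p(2l+1)},\ \ \varphi=\dfrac1{2l+1},\ \ \sigma=\dfrac l{2l+1}$.

(ii) *On $\Omega\setminus\Xi$,* $\ \|\hat f-f\|_{q,D}\le O(1)\big[\kappa+L\delta_0^{l-1/p}+\Theta\big]$.

**Proof** 1⁰. We begin with the tapered balance equation of Section 2.

**Lemma 2** *Let $s>0$, and let $\mu$ be a Borel measure on $\mathbf R$ of total mass $|\mu|\in(0,\infty)$. There is a continuous function $\rho:\mathbf R\to(0,\infty)$ such that*

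(a) *$\delta^s\mu([x-\delta,x+\delta])\le1$ whenever $0<\delta\le\rho(x)/2$;*

(b) *$\rho(x)^{-s}\le|\mu|$ for all $x$;*

(c) *$\int_{\mathbf R}\rho(x)^{-s-1}dx\le6|\mu|/s$.*

**Proof** The function $\Phi(x,r)=\int(r-|x-t|)_+^s\,d\mu(t)$ is continuous in $r\ge0$, grows from $0$ to $\infty$, and is strictly increasing where it is positive. Define $\rho(x)$ by $\Phi(x,\rho(x))=1$. The triangle inequality gives $\Phi(x',\rho(x)+|x-x'|)\ge1$. Hence $\rho(x')\le\rho(x)+|x-x'|$, that is, $\rho$ is 1-Lipschitz.

The integrand of $\Phi(x,\rho(x))$ is at least $\delta^s$ on $[x-\delta,x+\delta]$ when $\delta\le\rho(x)/2$, and it is at most $\rho(x)^s$ everywhere. This proves (a) and (b).

For (c), multiply the defining equation by $\rho(x)^{-s-1}$ and use Tonelli's theorem:

$$\int\rho(x)^{-s-1}dx=\int d\mu(t)\int\Big(1-\frac{|x-t|}{\rho(x)}\Big)_+^s\frac{dx}{\rho(x)} .$$

Fix $t$, and put $d=\rho(t)$ and $v=|x-t|$. The inner integrand vanishes unless $v<\rho(x)$. In that case $|\rho(x)-d|\le v$ yields

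$$\rho(x)\le d+v\le3\rho(x).$$

The inner integral is therefore at most

$$2\int_0^\infty\Big(\frac d{d+v}\Big)^s\frac{3\,dv}{d+v}=\frac6s .\qquad\square$$

2⁰. Theorem 1 and (11) apply at every $x\in D$, with $[x-\delta_0/2,x+\delta_0/2]\subseteq\Delta_0$ as the interval of smoothness. Since $\Theta$ does not depend on $x$ and $|D|=\delta_0\le1$, this already proves (ii).

Put $K=L/\eta$ and $q_*=p(2l+1)=2pa+2$. We claim that there is a function $w\ge0$ such that, on $\Xi$,

$$|\hat f(x)-f(x)|\le6\theta_m\varepsilon\,\big(\delta_0^{-1/2}+w(x)\big),\qquad x\in D, \tag{13}$$

and

$$\|w\|_{\infty,D}\le K^{1/(2a)},\qquad\|w\|_{q_*,D}\le3K^{1/(2l+1)}. \tag{14}$$

If $f^{(l)}$ vanishes on $\Delta_0$, take $w=0$. If $p=\infty$, then $2a=2l+1$, and (11) gives $\delta^*_\kappa(x)\ge\min(\delta_0/2,K^{-1/a})$; take $w\equiv K^{1/(2a)}$.

Otherwise apply Lemma 2 with $s=pa>1/2$ and $d\mu=\eta^{-p}|f^{(l)}(t)|^p\,dt$ on $\Delta_0$, so that $|\mu|\le K^p$. Take $w=\rho^{-1/2}$. By (a) and (11), $2\delta^*_\kappa(x)\ge\min(\delta_0,\rho(x))$, and (13) follows from (7). Parts (b) and (c) give $w^{2pa}\le K^p$ and $\int w^{q_*}\le12K^p$. These imply (14), since $q_*\ge3$.

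3⁰. If $q\le q_*$, Hölder's inequality and (14) give

$$\|w\|_{q,D}\le3\,\delta_0^{1/q-1/q_*}K^{1/(2l+1)} .$$

If $q>q_*$, then, since $q_*=2pa+2$,

$$\|w\|_{q,D}\le\|w\|_{\infty,D}^{1-q_*/q}\,\|w\|_{q_*,D}^{q_*/q}\le3K^{\frac{1-q_*/q}{2a}+\frac pq}=3K^{\frac{1-2/q}{2a}} .$$

The two sets of exponents in the theorem agree at $q=q_*$. So in all cases $\|w\|_{q,D}\le3\delta_0^\psi K^\varphi$, with $0<\varphi<1$ and $1-\varphi=2\sigma$. Moreover, $\varepsilon K^\varphi\le3(1+\theta_m)L^\varphi\varepsilon^{2\sigma}$. Taking the $L_q$ norm in (13) proves (i), with the constant $54\,\theta_m(1+\theta_m)$. ∎

**Corollary 2** *Under the assumptions of Theorem 2, with $\kappa$ as in Corollary 1,*

$$\big(\mathcal E\|\hat f-f\|_{q,D}^2\big)^{1/2}\le O(1)\left[\delta_0^{\frac1q-\frac12}\Big(\frac{\ln n}{n}\Big)^{1/2}+\delta_0^\psi L^\varphi\Big(\frac{\ln n}{n}\Big)^{\sigma}\right].$$

**Proof** On $\Xi$ use (i). As in Corollary 1, the bound (ii) is at most $O(1)n^{m+1}\Theta$ off $\Xi$, so by (12) it contributes $O(1)/n$. The first term absorbs this, because $\delta_0^{1/q-1/2}\ge\delta_0^{1/2}\ge n^{-1/2}$. ∎

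## 5 Concluding remarks

The proofs above are complete. The following remarks compare them in detail with [3].

**The normalization of $\theta_m$.** The constant of [3] is only required to bound the weights by $\theta_m/N_\Delta$, which gives $r_{\Delta,u}\le\theta_mN_\Delta^{-1/2}$. Multiplying it by $\sqrt2$ gives (3). For $m\ge1$ even this enlargement is unnecessary.

Indeed, suppose only that $r_{\Delta,u}\le\theta_mN_\Delta^{-1/2}$. This forces $\theta_m\ge1$, as the weights sum to one. The sole step affected is the last display in the proof of Theorem 1. If $\delta=h$, it remains valid, since $N_\delta\ge2n\delta$. If $\delta=\delta^*$, write $N=N_\delta$. Then (5) and (9) give

$$|\mathcal S_\delta-f(x_0)|\le\theta_m\kappa\big(N^{-1/2}+\tfrac14(2n\delta)^{-1/2}\big).$$

Either $\hat f(x_0)=\mathcal S_\delta$, or the selected window has at least $N+1$ points. In both cases

$$|\hat f(x_0)-\mathcal S_\delta|\le2\theta_m\kappa\big(N^{-1/2}+(N+1)^{-1/2}\big).$$

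Since $2n\delta<N+1$, the first line of (7) holds with $3\sqrt{1+1/N}+9/4$ in place of $6$. This number is below $6$ for $N\ge2$ and below $6.5$ for $N=1$. Thus the theorems and corollaries hold for every constant $\theta_m$ allowed in [3], except that for $m=0$ and $\theta_0<\sqrt2$ we obtain $6.5$ instead of $6$ in (7).

Some such exception is necessary, because (7) is false with $m=0$ and $\theta_0=1$. Take $\kappa=l=L=1$, $p=\infty$ and $n$ large. Let $z$ be a grid point near $1/2$, and put $x_0=z+0.01/n$ and $\delta_0=0.98/n$. Let $f=0$ on $\Delta_0$, $f(z+1/n)=7.7$ and $f(z-1/n)=100$. If $\xi(z)=0.9$ and the other noises vanish, then $\Xi$ occurs, and the first three window averages are $0.9$, $4.3$ and $36.2$. The second is selected, and $4.3>6/\sqrt{1.96}$. The same happens for all nearby values of $\xi$.

**Two steps that are bypassed.** The verification in [3] that the ideal window is admissible omits the factor $2$ of the balance equation, which matters when $\kappa<2$. Working with $\max(h,\delta^*)$ makes that verification unnecessary. Also, the passage from (42) to (43) in [3] needs a comparison of one-sided and two-sided widths in the direction opposite to the one established there. Lemma 2 involves symmetric windows only.
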